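\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Counting simplicial cycles, and a phase transition for the minimum weight of a spanning cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $d\ge 2$. A non-zero simplicial $d$-cycle, with coefficients in any abelian group, is \emph{indecomposable} if its restriction to a non-empty proper subset of its support is never a cycle. We prove that on $n$ labelled vertices there are at most
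\[
C^m\,n^{d+1}\max(n,m)^{(m-2)/d}
\]
supports of such cycles with $m$ facets, where $C=C(d)$. No topological assumption is made, and the exponent $1/d$ is optimal.

We use this to study a $d$-dimensional travelling salesman problem. Give the $(d+1)$-subsets of $[n]$ i.i.d.\ weights of pseudo-dimension $q$. With high probability, the cheapest indecomposable cycle through all vertices has weight of order $n^{1-1/(dq)}$ if $q\ge 1/d$, and of order $n^{d-1/q}$ if $q\le 1/d$. As $q$ drops below $1/d$, its number of facets jumps from order $n$ to order $n^d$. We also show that the largest possible girth of a $d$-complex of density $p$ is of order $p^{-d}$, for $2(d+1)/n\le p\le c(d)\,n^{-1/d}$.
\end{abstract}

\section{Introduction}
\subsection{Spanning cycles as a minimum weight problem}
Let the elements of a finite set carry i.i.d.\ non-negative weights, and write $X_Z$ for the total weight of a subset $Z$. For a family $\F$ of subsets, put
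\[
M(\F):=\min_{Z\in\F}X_Z .
\]
When $\F$ consists of the Hamilton cycles of $K_n$, this is the random travelling salesman problem~\cite{Wastlund}. We study its analogue in dimension $d\geq 2$, where the weights sit on the $(d+1)$-subsets of $[n]$. A Hamilton cycle is a minimal $1$-cycle that visits every vertex, so a natural choice of $\F$ is the family of minimal $d$-cycles that visit every vertex.

Our starting point is the work of Larsson Danielsson~\cite{LD} on general families $\F$. Besides a concentration inequality, it gives a first moment bound~\cite[Lemma 6.1]{LD} for weights distributed as $U^{1/q}$, with $U$ uniform on $[0,1]$. If the members of $\F$ have between $\ell_0$ and $\ell_1$ elements, and at most $C^m m^{\beta m}$ of them have $m$ elements, then with high probability (as $\ell_0\to\infty$)
\begin{equation}\label{eq:generic}
M(\F)\ \ge\ c\min\big(\ell_0^{1-\beta/q},\ \ell_1^{1-\beta/q}\big).
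\end{equation}
This suggests a change of behaviour at $q=\beta$ for families whose members vary widely in size. Spanning cycles are such a family, with sizes ranging from order $n$ to order $n^d$. The difficulty is to find $\beta$.

We show that $\beta=1/d$, and that \eqref{eq:generic} is then of the right order for every $q>0$.

\subsection{Counting cycles}
In dimension $2$, cycles can be counted through the theory of surfaces. Dotterrer, Guth and Kahle~\cite{DGK} bounded the number of triangulated surfaces with given numbers of vertices and faces. They deduced nearly optimal bounds on the size of the smallest mod $2$ cycle in a $2$-complex of given density. Tutte's enumeration of planar triangulations underlies the work of Luria and Tessler~\cite{LT} on spanning $2$-spheres, and of Benjamini, Lubetzky and Peled~\cite{BLP} on minimum weight discs.

Much less has been established for $d\ge3$, even for spheres. The minimum spanning $d$-sphere is one of the applications in~\cite{LD}, and was studied by Georgakopoulos, Haslegrave and Larsson Danielsson~\cite{GHD}. For $d=3$ and uniform weights, they used the exponent $\beta=8/21$ to place the minimum weight between $cn^{13/21}$ and $Cn^{2/3}$. They obtained the order $n^{1-1/d}$ in all dimensions under the hypothesis that there are only exponentially many unlabelled $d$-spheres with $m$ facets. Whether this holds is a question of Durhuus and J\'onsson and of Gromov. Chapuy and Perarnau~\cite{CP} survey it, and prove superexponential bounds for coloured triangulations, which need not be simplicial.

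For general cycles with $d\geq3$, the closest work we know of is by Aronshtam, Linial, {\L}uczak and Meshulam~\cite{ALLM}. They showed that in a random complex of density $O(1/n)$, with high probability every minimal cycle is the boundary of a simplex or has $\Omega(n^d)$ facets. Lubetzky and Peled~\cite{LP} found the sharp threshold, of order $n^{-1/d}$, for the appearance of a stacked triangulation of a given simplex. Our bound covers all sizes of cycles and all coefficient groups at once, and applies to all densities between these two scales.

\subsection{Asymptotic notation}
The dimension $d\ge2$ and the weight distribution are fixed, and asymptotics are as $n\to\infty$. An event holds \emph{with high probability} (whp) if its probability tends to $1$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $d$ and, where weights are involved, on the weight distribution. Logarithms are natural.

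\section{Results}
\subsection{Indecomposable cycles}
A \emph{complex} is a finite set $Z$ of $(d+1)$-sets, called \emph{facets}. A \emph{face} is a subset of a facet, and a \emph{ridge} is a face with $d$ vertices. The \emph{star} $\st(\sigma)$ of a face is the set of facets containing it, and $\deg\sigma:=|\st(\sigma)|$. In particular $\deg\emptyset=|Z|$. A complex $Z\subseteq\binom{[n]}{d+1}$ is \emph{spanning} if every element of $[n]$ is one of its vertices.

A \emph{cycle} with coefficients in an abelian group $\Gamma$ is a simplicial $d$-chain $z$ with $\partial z=0$. For a set $A$ of facets, $z|_A$ is the chain that agrees with $z$ on $A$ and vanishes elsewhere.

\begin{definition}
A non-zero cycle $z$ is \emph{indecomposable} if $z|_A$ is not a cycle for any non-empty proper subset $A$ of its support. A complex is \emph{indecomposable} if it is the support of an indecomposable cycle over some abelian group. We write $\Z_{n,m}$ for the family of indecomposable complexes $Z\subseteq\binom{[n]}{d+1}$ with $m$ facets.
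\end{definition}

These are the minimal cycles of Fogelsanger~\cite{Fogelsanger}. Every non-zero cycle has a restriction which is an indecomposable cycle. The main examples are the \emph{circuits} over a field $\K$, that is, the inclusion-minimal supports of non-zero cycles over $\K$. Every triangulation of a closed connected manifold is a circuit over $\mathbb F_2$. The boundary map on $\binom{[n]}{d+1}$ has rank $\binom{n-1}{d}$ over any field, so a circuit has at most $\binom{n-1}{d}+1$ facets.

\subsection{Probability distributions of the weights}
Each $F\in\binom{[n]}{d+1}$ receives an independent copy of a random variable $X\geq0$ satisfying the following.

\begin{assumption}\label{ass}
$X$ has \emph{pseudo-dimension} $q>0$: as $x\downarrow0$, the ratio $\Pr(X\le x)/x^q$ tends to a finite positive limit.
\end{assumption}

Uniform and exponential weights have $q=1$, and $U^{1/q}$ has pseudo-dimension $q$.

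\subsection{A counting theorem and a phase transition}
\begin{theorem}\label{thm:count}
For every $d\ge2$ there is a constant $C_0\geq1$ such that, for all $n$ and $m$,
\[
|\Z_{n,m}|\ \le\ C_0^{\,m}\,n^{d+1}\max(n,m)^{(m-2)/d}.
\]
Moreover, every member of $\Z_{n,m}$ has at most $(m-2)/d+d+1$ vertices.
\end{theorem}

By the second statement, a spanning indecomposable complex has $m\ge n$ facets once $n$ is large. In that range the first statement gives
\begin{equation}\label{eq:beta}
|\Z_{n,m}|\le C^m m^{m/d}\qquad(m\ge n).
\end{equation}
The theorem is tight up to the value of $C_0$ for two very different kinds of complexes: stacked spheres, and dense circuits on about $m^{1/d}$ vertices (remark~\ref{rem:sharp}). The next theorem reflects the competition between sparse and dense cycles.

\begin{theorem}\label{thm:weight}
Let $d\ge2$ and let the weights satisfy assumption~\ref{ass}. Let $\F$ be the family of all spanning indecomposable complexes on $[n]$, or the family of spanning circuits over a fixed field. Then whp
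\[
M(\F)=
\begin{cases}
\Theta\big(n^{1-1/(dq)}\big)&\text{if } q\ge 1/d,\\[2pt]
\Theta\big(n^{d-1/q}\big)&\text{if } q\le 1/d.
\end{cases}
\]
Whp, every minimiser has $\Theta(n)$ facets if $q>1/d$, and $\Theta(n^d)$ facets if $q<1/d$.

If $q>1/d$ and $X=U^{1/q}$, then also $M(\F)/\E M(\F)\to1$ in probability.
\end{theorem}

We do not determine the constants in theorem~\ref{thm:weight}, and we do not prove sharp concentration for $q\le1/d$.

\subsection{Proof strategy for theorem \ref{thm:count}}
We first split vertices until every vertex star is well connected: any proper part of the star is joined to the rest by at least $d$ ridges. We then number the facets, order the vertices, and describe the stars one at a time.

Suppose that the stars of the vertices before $v$ are known, and let $\sigma$ be a face with largest vertex $v$. Then $\st(\sigma\setminus v)$ is known. The amortised cost of pointing to a facet of $\st(\sigma)$ inside it is
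\[
a_\sigma=\log\frac{\deg(\sigma\setminus v)}{\deg\sigma}.
\]
We only need enough pointers to connect $\st(v)$, so the cost of $v$ is the weight of a minimum spanning tree.

Two facts bound the total cost. First, the connectivity of the star lets us charge each part of it to $d$ different ridges. Second, along the initial segments of a ridge the numbers $a_\sigma$ telescope to at most $\log m$. There are $(d+1)m$ facet--ridge incidences, so the total is at most $\frac{d+1}{d}m\log m$. Forgetting the numbering of the facets saves about $m\log m$, and leaves $\frac1d m\log m$.

It remains to pay for the names of the vertices. These fit into the same budget if the vertices are ordered as in Barnette's proof of the lower bound theorem~\cite{Barnette}.

\section{Applications}
\subsection{Short cycles in random complexes}
In the Linial--Meshulam complex $Y(n,p)$, each $(d+1)$-subset of $[n]$ is a facet independently with probability $p$. Put $b:=1/(2C_0)$.

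\begin{proposition}\label{prop:short}
Let $1/n\le p\le bn^{-1/d}$. Then whp $Y(n,p)$ has a subcomplex with at least $\frac p2\binom n{d+1}$ facets in which every non-zero cycle, over every abelian group, has more than $(b/p)^d$ facets.
\end{proposition}
\begin{proof}
If $m\le(b/p)^d$, then $\max(n,m)^{1/d}\le b/p$, so theorem~\ref{thm:count} gives
\[
|\Z_{n,m}|\,p^m\le C_0^2\,p^2n^{d+1}\,2^{-(m-2)}.
\]
The expected number of indecomposable subcomplexes with at most $(b/p)^d$ facets is therefore $O(p^2n^{d+1})=o(pn^{d+1})$. Delete one facet from each of them. By Markov's inequality and the concentration of the binomial distribution, whp $(1-o(1))p\binom{n}{d+1}$ facets remain.
\end{proof}

\subsection{Complexes of large girth}
The \emph{girth} of a complex over $\Gamma$ is the least number of facets in a non-zero cycle over $\Gamma$ supported on it.

\begin{theorem}\label{thm:girth}
For every $d\ge2$ there is $c>0$ such that the following hold for large $n$, whenever $2(d+1)/n\le p\le cn^{-1/d}$.
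\begin{enumerate}
\item[(i)] Every complex on $[n]$ with at least $p\binom n{d+1}$ facets has girth at most $((d+2)/p)^d$ over every non-trivial abelian group.
\item[(ii)] Some complex on $[n]$ with at least $p\binom n{d+1}$ facets has girth at least $cp^{-d}$ over every non-trivial abelian group.
\end{enumerate}
\end{theorem}

For $d=2$, coefficients in $\mathbb F_2$ and $p=n^{\alpha-1}$ with $\alpha<1/2$, Dotterrer, Guth and Kahle~\cite{DGK} proved an upper bound of order $n^{2-2\alpha}$ and a lower bound of order $n^{2-2\alpha-\varepsilon}$. Theorem~\ref{thm:girth} removes the $\varepsilon$ and covers every dimension. The new part is (ii), while (i) is the usual averaging argument. We make no claim about larger densities.

\begin{proof}
Part (ii) is proposition~\ref{prop:short} applied with $2p$ in place of $p$.

For (i), let $s:=\lfloor(d+1)/p\rfloor+1$, so that $s\le n$ and $s\le (d+2)/p$. Some set of $s$ vertices spans at least
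\[
p\binom s{d+1}=\frac{ps}{d+1}\binom{s-1}{d}>\binom{s-1}{d}
\]
facets. Any $\binom{s-1}{d}+1\le s^d$ of these support a non-zero integer cycle whose coefficients have greatest common divisor $1$. Multiplying it by a non-zero element of $\Gamma$ gives a non-zero cycle over $\Gamma$.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:count} is tight in both of its ranges.

Let $d+2\le m\le n$ with $m\equiv2\pmod d$. Start from the boundary of a $(d+1)$-simplex and repeatedly subdivide a facet by a new vertex. This gives a \emph{stacked} sphere with $m$ facets and $\nu=(m-2)/d+d+1$ vertices. It has at most $(d+1)!\,m$ automorphisms, and hence at least $c^mn^\nu$ copies on $[n]$.

For the other range, let $s\le n$ be large and apply proposition~\ref{prop:short} to $Y(s,p)$ with $p=4(d+1)/s$. The subcomplex has at least $2\binom{s-1}{d}$ facets, so whp $Y(s,p)$ contains a circuit with between $cs^d$ and $s^d$ facets. The expected number of such circuits is then at least $1/2$. So some $m$ in this interval satisfies $|\Z_{n,m}|\ge p^{-m}/(2s^d)\ge c^m m^{m/d}$.
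\end{remark}

\subsection{Spheres and manifolds}
Restricting the topology changes the minimum weight by at most a constant factor when $q\ge1/d$. For smaller $q$, spheres are polynomially more expensive than general cycles.

\begin{corollary}\label{cor:sphere}
Let $d\geq2$, let the weights satisfy assumption~\ref{ass}, and let $\F$ be the family of spanning triangulated $d$-spheres on $[n]$, or of all spanning triangulated closed connected $d$-manifolds.
\begin{enumerate}
\item[(i)] For large $n$, at most $C^mm^{m/d}$ members of $\F$ have $m$ facets.
\item[(ii)] If $q\ge1/d$, then whp $M(\F)=\Theta(n^{1-1/(dq)})$. If $q>1/d$ and $X=U^{1/q}$, then $M(\F)/\E M(\F)\to1$ in probability.
\item[(iii)] If $q<1/d$, then whp every spanning sphere has weight at least $cn^{\lceil d/2\rceil(1-1/(dq))}$, which exceeds $n^{d-1/q}$ by a positive power of $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
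Part (i) is \eqref{eq:beta}. Part (ii) follows from lemmas~\ref{lem:spread}, \ref{lem:measures}(i), \ref{lem:lower} and~\ref{lem:var} below. For (iii), Stanley's upper bound theorem~\cite{Stanley} shows that a $d$-sphere on $n$ vertices has $O(n^{\lceil d/2\rceil})$ facets. Now apply lemma~\ref{lem:lower}(i), noting that $1-1/(dq)<0$ and $\lceil d/2\rceil<d$.
\end{proof}

In particular, the order of magnitude obtained conditionally in~\cite{GHD} does not depend on the answer to Gromov's question.

\section{Proofs}\label{sec:proofs}
The \emph{dual graph} of a complex has the facets as its nodes, two facets being adjacent if they share a ridge. An \emph{incidence} is a pair $(F,R)$, where $R$ is a ridge of the facet $F$. A complex with $m$ facets has $(d+1)m$ incidences.

We call a complex \emph{robust} if it has the following two properties.
\begin{enumerate}
\item[(R1)] The dual graph is connected, and every ridge lies in at least two facets.
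\item[(R2)] For every vertex $v$ and every non-empty $A\subsetneq\st(v)$, at least $d$ ridges containing $v$ lie both in a facet of $A$ and in a facet of $\st(v)\setminus A$.
\end{enumerate}

The proof of theorem~\ref{thm:count} uses three lemmas.

\begin{lemma}\label{lem:split}
Every indecomposable complex is the image of a robust complex under a map of vertices which induces a bijection between their facets.
\end{lemma}

Call a linear order on the vertices of a complex \emph{good} if every vertex, except the last $d$, is the smallest vertex of some facet.

\begin{lemma}\label{lem:order}
Every robust complex has a good order. If it has $m$ facets and $\nu$ vertices, then $\nu\le\nu_*:=(m-2)/d+d+1$.
\end{lemma}

The inequality is the facet case of the lower bound theorem, due to Barnette~\cite{Barnette} for polytopes and Klee~\cite{Klee} for pseudomanifolds. We include a proof because our ridges may lie in more than two facets.

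Take a robust complex, a good order, and a numbering $F_1,\dots,F_m$ of the facets. The elements of $[m]\times[d+1]$ are called \emph{slots}, and slot $(i,s)$ \emph{holds} the $s$-th smallest vertex of $F_i$. Grouping together the slots that hold the same vertex gives a partition of the slots, which we call a \emph{diagram}. A diagram records neither the names of the vertices nor their full order.

\begin{lemma}\label{lem:diagrams}
The number of diagrams with $m$ facets and $\nu$ classes is at most $C^m\,m^{m+m/d+d-\nu}$.
\end{lemma}

We first deduce the theorem, and then prove the lemmas.

\begin{proof}[Proof of theorem \ref{thm:count}]
The bound on the number of vertices follows from lemmas~\ref{lem:split} and~\ref{lem:order}.

Take $Z\in\Z_{n,m}$ and one of the $m!$ numberings of its facets. By the same lemmas, the numbered list of facets is determined by a diagram with $\nu\le\nu_*$ classes, together with a map from the classes to $[n]$. Lemma~\ref{lem:diagrams} and the inequality $m!\ge(m/e)^m$ give
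\[
|\Z_{n,m}|\le C^m\,m^{m/d+d}\sum_{\nu\le\nu_*}(n/m)^{\nu}.
\]
If $n\le m$, this is at most $C^m m^{(m-2)/d}$, since powers of $m$ with bounded exponent can be absorbed in $C^m$. If $n>m$, it is at most $C^m m^{m/d+d-\nu_*}n^{\nu_*}\le C^mn^{\nu_*}$, because $m/d+d\le\nu_*$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:split}]
Let $z$ be an indecomposable cycle. Consider pairs $(z',f)$, where $z'$ is a cycle over the same group, and $f$ is a map of vertices which takes $z'$ to $z$ and is bijective on facets. The pair $(z,\mathrm{id})$ is one such. Choose a pair in which the support $Z'$ of $z'$ has as many vertices as possible.

If a restriction of $z'$ is a cycle, then so is the corresponding restriction of $z$. Hence $z'$ is indecomposable. The restriction of $z'$ to a component of the dual graph is a cycle, so the dual graph is connected. As $\partial z'=0$, no ridge lies in just one facet. This proves (R1).

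For (R2), write $z'|_A$ as a cone $v*y$, where $y$ is a $(d-1)$-chain not involving $v$. Then $\partial(v*y)=y-v*\partial y$. Suppose that $\partial y=0$. For a new vertex $v'$, the chain $z'-v*y+v'*y$ is then a cycle. It still uses $v$, since $A\neq\st(v)$. Setting $f(v')=f(v)$ gives a pair with more vertices, a contradiction.

So $\partial y$ is a non-zero $(d-2)$-chain with zero boundary (in the augmented sense if $d=2$). Its support has at least $d$ simplices. Indeed, if $\tau$ is one of them, each of the $d-1$ maximal proper faces of $\tau$ lies in another one, and these are distinct. For each $\tau$ in the support of $\partial y$, the ridge $\tau\cup\{v\}$ has a non-zero coefficient in $\partial(z'|_A)$ and a zero coefficient in $\partial z'$. It therefore lies in a facet of $A$ and in a facet of $\st(v)\setminus A$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:order}]
List the facets so that each one after the first shares a ridge with an earlier one. Each facet after the first then introduces at most one new vertex. Order the vertices by decreasing time of introduction, breaking ties within the first facet arbitrarily. This order is good, and its last $d$ vertices form a ridge $R_0$.

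For a vertex $v$, join two facets of $\st(v)$ if they share a ridge whose smallest vertex is less than $v$. Let $k_v$ be the number of components of this graph. Build the dual graph by adding the ridges in increasing order of their smallest vertex. The ridges with smallest vertex $v$ only join facets of $\st(v)$, so they reduce the number of components by at most $k_v-1$. Hence $\sum_v(k_v-1)\ge m-1$.

If $k_v\ge2$, then by (R2) each of the $k_v$ components has at least $d$ different ridges with smallest vertex $v$. If $v\in R_0$, at most one ridge has smallest vertex $v$, so $k_v=1$. If $v\notin R_0$, a facet with smallest vertex $v$ forms a component on its own, so $k_v\ge2$. In this case there are at least $dk_v$ incidences $(F,R)$ with $\min R=v$. At least two further incidences involve $R_0$. Therefore
\[
(d+1)m-2\ \ge\ d\sum_{v\notin R_0}k_v\ \ge\ d\,(m-1+\nu-d),
\]
which rearranges to $\nu\le\nu_*$.
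\end{proof}

\begin{proof}[Proof of lemma \ref{lem:diagrams}]
For each diagram, fix a robust complex, a good order and a numbering that produce it. For a non-empty face $\sigma$, put
\[
\sigma^-:=\sigma\setminus\{\max\sigma\},\qquad a_\sigma:=\log\frac{\deg\sigma^-}{\deg\sigma}\ \ge 0 .
\]

\emph{Step 1: connecting the stars.}
For each vertex $v$ we run Kruskal's algorithm. Start with the partition of $\st(v)$ into singleton blocks. Go through the faces $\sigma$ with $\max\sigma=v$ in increasing order of $a_\sigma$, and at $\sigma$ merge all blocks that meet $\st(\sigma)$. Let $j_\sigma$ be the resulting drop in the number of blocks. The face $\{v\}$ is among those considered, so we end with a single block. In particular,
\begin{equation}\label{eq:sumj}
\sum_\sigma j_\sigma=\sum_v(\deg v-1)\le(d+1)m .
\end{equation}
We claim that the total cost $\Lambda:=\sum_\sigma j_\sigma a_\sigma$ satisfies
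\begin{equation}\label{eq:cost}
\Lambda\le\Big(m+\frac md+d-\nu\Big)\log m+(d+1)m .
\end{equation}

Let $k_v(t)$ be the number of blocks once all faces $\sigma$ with $\max\sigma=v$ and $a_\sigma\le t$ have been processed. Then
\[
\Lambda_v:=\sum_{\sigma:\,\max\sigma=v}j_\sigma a_\sigma=\int_0^\infty(k_v(t)-1)\,dt .
\]
For a ridge $R\ni v$, let $R_v:=\{u\in R:u\le v\}$. Two facets containing $R$ both lie in $\st(R_v)$. If they are in different blocks at time $t$, then $a_{R_v}>t$. So whenever $k_v(t)\geq2$, applying (R2) to every block gives
\[
d\,k_v(t)\le\#\{\text{incidences }(F,R): v\in R,\ a_{R_v}>t\}.
\]
Integrating over $t$, we obtain
\begin{equation}\label{eq:vertex}
\Lambda_v+\int_0^\infty\mathbf 1\{k_v(t)\ge2\}\,dt\ \le\ \frac1d\sum_{(F,R):\,v\in R}a_{R_v}.
\end{equation}

Suppose that $v$ is the smallest vertex of a facet $F$. The only face of $F$ with largest vertex $v$ is $\{v\}$. So $F$ is a block on its own for all $t<a_{\{v\}}=\log(m/\deg v)$. Since $\deg v\ge2$, the integral in \eqref{eq:vertex} is at least $\log m-\log\deg v$. The order is good, so this applies to $\nu-d$ vertices.

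For every ridge $R$, the sum $\sum_{v\in R}a_{R_v}$ telescopes to $\log(m/\deg R)\le\log m$. Summing \eqref{eq:vertex} over $v$ therefore gives
\[
\Lambda+(\nu-d)\log m-\sum_v\log\deg v\ \le\ \frac{(d+1)m}{d}\log m .
\]
As $\sum_v\log\deg v\le\sum_v\deg v=(d+1)m$, this proves \eqref{eq:cost}.

\smallskip
\emph{Step 2: the plan of a diagram.}
For each $\sigma$ with $j_\sigma>0$, choose a facet of $\st(\sigma)$ from each of the $j_\sigma+1$ blocks merged at $\sigma$. Call one of these facets the \emph{leader} of $\sigma$, and the others its \emph{followers}. The \emph{plan} consists of two arrays of non-negative integers.
\begin{itemize}
\item The first is indexed by slots. For each vertex $v$, one slot holding $v$ has the entry $\deg v$. All other entries are $0$.
\item The second is indexed by pairs $(i,S)$ with $i\in[m]$ and $\emptyset\ne S\subseteq[d+1]$. Let $\sigma$ be the face of $F_i$ in the positions $S$. The entry is $j_\sigma$ if $F_i$ is the leader of $\sigma$, and $0$ otherwise. A pair with a positive entry is called an \emph{instruction}.
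\end{itemize}
Each array has $O(m)$ entries and, by \eqref{eq:sumj}, sum $O(m)$. So there are at most $C^m$ plans.

\smallskip
\emph{Step 3: guessing the diagram from its plan.}
The following random procedure uses only the plan. Start with every slot in its own class. Call a class \emph{complete} if it contains a slot whose entry in the first array equals the size of the class. Call an instruction $(i,S)$ \emph{ready} if it has not yet been executed, and the slots $(i,s)$ with $s\in S\setminus\{\max S\}$ all lie in complete classes.

While some instruction is ready, take the lexicographically first one, say $(i,S)$ with entry $j$, and execute it as follows.
\begin{itemize}
\item Let $L$ be the set of $i'\in[m]$ that have a slot in each of those complete classes. If $|S|=1$, then $L=[m]$. Abort if $|L|<j$.
\item Choose a uniformly random $j$-subset of $L$. For each of its elements $i'$, choose one of the $d+1$ slots $(i',\cdot)$ uniformly at random.
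\item Merge the classes of the chosen slots with the class of $(i,\max S)$.
\end{itemize}
When no instruction is ready, output the current partition.

Call a run \emph{correct} if, at the instruction for each face $\sigma$, it chooses the followers of $\sigma$ and their slots holding $\max\sigma$. During a correct run, every class is contained in a class of the diagram. A complete class thus consists of all the slots holding some vertex. Hence, at the instruction for $\sigma$, the set $L$ indexes $\st(\sigma^-)$ and contains the followers.

Once the instructions for all $\sigma$ with $\max\sigma=v$ have been executed, in any order, the slots holding $v$ form one complete class, by step 1. It follows that, among the instructions not yet executed, one that minimises $\max\sigma$ is always ready. So a correct run executes every instruction and outputs the diagram.

The probability of a correct run is $\prod_\sigma\binom{\deg\sigma^-}{j_\sigma}^{-1}(d+1)^{-j_\sigma}$. Now
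\[
\binom{\deg\sigma^-}{j_\sigma}\le e^{j_\sigma a_\sigma}\,\frac{(\deg\sigma)^{j_\sigma}}{j_\sigma!}\le e^{j_\sigma a_\sigma+\deg\sigma},
\]
and $\sum_\sigma\deg\sigma\le2^{d+1}m$. Together with \eqref{eq:sumj} and \eqref{eq:cost}, this shows that the diagram is output with probability at least
\[
C^{-m}e^{-\Lambda}\ \ge\ C^{-m}\,m^{-(m+m/d+d-\nu)} .
\]
For a fixed plan, the probabilities of the different outputs sum to at most $1$. Summing over the plans proves the lemma.
\end{proof}

\section{Bounds on $M(\F)$}
Throughout this section the weights satisfy assumption~\ref{ass}.

\subsection{Upper bound}
A probability measure $\pi$ on sets is \emph{$\kappa$-spread} if $\pi(\{A:A\supseteq S\})\le\kappa^{-|S|}$ for every non-empty $S$. For uniform weights and in expectation, the next lemma is due to Frankston, Kahn, Narayanan and Park~\cite{FKNP}. We need it for every $q$, and give a proof using the minimal fragments of Park and Pham~\cite{PP}.

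\begin{lemma}\label{lem:spread}
Suppose that $\F$ supports a $\kappa$-spread measure on sets of size at most $\ell$, where $\ell\to\infty$ and $\kappa/\log^3\ell\to\infty$. Then whp $M(\F)\le C\ell\kappa^{-1/q}$.
\end{lemma}
\begin{proof}
Put $\ell_i:=2^{-i}\ell$ and $r:=\lfloor\log_2\ell\rfloor+1$, so that $\ell_r<1$. Let $P_1,\dots,P_r$ be independent random sets, where $P_i$ contains each element independently with probability $p_i:=8i^2/\kappa$.

Let $\pi_0$ be the given measure and $\mathcal H_0$ its support. For $A\in\mathcal H_{i-1}$, let $T(A)$ be a smallest set of the form $A'\setminus P_i$ with $A'\in\mathcal H_{i-1}$ and $A'\subseteq A\cup P_i$. Push $\pi_{i-1}$ forward under $T$, and discard the sets of size greater than $\ell_i$. Call the resulting measure $\pi_i$, and its support $\mathcal H_i$. Since $T(A)\subseteq A$, the measure $\pi_i$ still satisfies the spread inequalities.

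We bound the expected mass discarded in round $i$, conditionally on the earlier rounds. Suppose that $P_i=P$ and $T(A)=T$, where $|T|\ge t_i:=\lfloor\ell_i\rfloor+1$. The set $V:=P\cup T$ contains a member of $\mathcal H_{i-1}$. Fix such a member $\chi(V)$, depending only on $V$. By minimality, $T=\chi(V)\setminus P$, so given $V$ there are at most $2^{\ell_{i-1}}\le4^{t_i}$ possibilities for $T$. Moreover $P=V\setminus T$, we have $\Pr(P_i=P)\le p_i^{-|T|}\,\Pr(P_i=V)$, and the sets $A\supseteq T$ have mass at most $\kappa^{-|T|}$. Summing over $V$ and $T$, the expected discarded mass is at most
\[
4^{t_i}(\kappa p_i)^{-t_i}=(2i^2)^{-t_i}.
\]
Each $t_i$ is at least $1$, and $t_i\to\infty$ for fixed $i$. So these bounds sum to $o(1)$.

Hence whp $\mathcal H_r$ is non-empty, that is, $\emptyset\in\mathcal H_r$. Working backwards, we find sets $B_i\in\mathcal H_i$ with $B_r=\emptyset$ and $B_i=B_{i-1}\setminus P_i$. Thus $B_0\in\F$ is a union of sets $B_{i-1}\cap P_i$, of sizes at most $\ell_{i-1}$.

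An element lies in $P_1\cup\dots\cup P_i$ with probability at most $8i^3/\kappa$, which is $o(1)$ uniformly in $i\le r$. By assumption~\ref{ass} and the quantile coupling, we may arrange that every element of $P_i$ has weight at most $C(i^3/\kappa)^{1/q}$. Then
\[
X_{B_0}\le C\sum_{i\ge1}2^{1-i}\ell\,(i^3/\kappa)^{1/q}=O(\ell\kappa^{-1/q}).\qedhere
\]
\end{proof}

We apply this to one sparse and one dense family. The spheres in the first were used in~\cite{GHD}.

\begin{lemma}\label{lem:measures}
Let $n$ be large and let $\K$ be a field.
\begin{enumerate}
\item[(i)] There is a $cn^{1/d}$-spread measure on spanning spheres with at most $dn$ facets.
\item[(ii)] There is a $cn$-spread measure on spanning circuits over $\K$ with at most $Cn^d$ facets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $H$ be a uniformly random Hamilton cycle on $[n]\setminus[d]$. Take the facets $e\cup([d]\setminus\{x\})$ for $e\in H$ and $x\in[d]$. They form the join of a circle and a $(d-2)$-sphere, which is a $d$-sphere. A set $S$ of such facets determines at least $|S|/d$ edges of $H$, and any $s$ given edges lie in $H$ with probability at most $(C/n)^s$.

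(ii) Apply proposition~\ref{prop:short} with $p=4(d+1)/n$. Whp it gives a subcomplex with at least $2\binom{n-1}{d}$ facets. This contains a circuit $Z_0$ over $\K$, and necessarily $cn^d\le|Z_0|\le n^d$. Condition on this event, which has probability at least $1/2$. Since $Z_0\subseteq Y(n,p)$,
\begin{equation}\label{eq:Z0}
\Pr(S\subseteq Z_0)\le(2p)^{|S|}\quad\text{for every set $S$ of facets.}
\end{equation}

The circuit $Z_0$ may miss some vertices, which we call \emph{new}. Choose distinct facets $\phi_v\in Z_0$, one for each new vertex $v$, uniformly at random. Replace $\phi_v$ by the $d+1$ facets $R\cup\{v\}$, where $R$ runs over the ridges of $\phi_v$. The resulting complex $Z_1$ is spanning and has at most $n^d+dn$ facets. In any cycle supported on $Z_1$, the coefficient of one facet at $v$ determines all the others at $v$. So the cycles on $Z_1$ are exactly the subdivisions of the cycles on $Z_0$, and $Z_1$ is a circuit.

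We now bound $\Pr(S\subseteq Z_1)$. For each facet of $S$, specify either that it belongs to $Z_0$, or which of its vertices is new. There are $(d+2)^{|S|}$ ways to do this. Let $S_0$ consist of the facets of the first kind. Let $V$ be the set of specified new vertices, and let $s_v\in[d+1]$ be the number of facets of $S$ assigned to $v\in V$.

There are at most $n$ possibilities for $\phi_v$ if $s_v=1$, and at most one if $s_v\ge2$. For each choice, the members of $S_0$ and the $\phi_v$ must be distinct facets of $Z_0$. By \eqref{eq:Z0}, this has probability at most $(2p)^{|S_0|+|V|}$. Given $Z_0$, the prescribed $\phi_v$ are selected with probability at most $(|Z_0|-n)^{-|V|}\le(Cn^{-d})^{|V|}$.

So each facet of $S_0$ contributes a factor $C/n$. Each $v\in V$ contributes $Cn^{-d}$ if $s_v=1$, and $Cn^{-d-1}$ otherwise. In both cases this is at most $(C/n)^{s_v}$. Hence $\Pr(S\subseteq Z_1)\le(C/n)^{|S|}$.
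\end{proof}

\subsection{Lower bound}
The next lemma is the first moment argument of~\cite[Lemma 6.1]{LD}, applied to each size separately with the input \eqref{eq:beta}.

\begin{lemma}\label{lem:lower}
There is $c>0$ such that whp both of the following hold.
\begin{enumerate}
\item[(i)] For every $m\ge n$, every $Z\in\Z_{n,m}$ has $X_Z\ge cm^{1-1/(dq)}$.
\item[(ii)] Every set of $n^d$ facets has weight at least $cn^{d-1/q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assumption~\ref{ass} gives $\Pr(X\le x)\le Cx^q$ for all $x>0$, and hence $\E e^{-\lambda X}\le C\lambda^{-q}$ for all $\lambda>0$. Taking $\lambda=m/L$, any set $Z$ of $m$ facets satisfies
\[
\Pr(X_Z\le L)\le e^{\lambda L}(C\lambda^{-q})^m=\big(eC\,(L/m)^q\big)^m .
\]
Consider a family of at most $C^mm^{m/d}$ such sets, and let $L=cm^{1-1/(dq)}$. If $c$ is small, the probability that some member has weight at most $L$ is at most $2^{-m}$.

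For (i), use \eqref{eq:beta} and sum over $m\ge n$. For (ii), take $m=n^d$, and note that there are at most $(en^{d+1}/m)^m=e^mm^{m/d}$ sets of $m$ facets.
\end{proof}

\subsection{Concentration, and proof of theorem \ref{thm:weight}}
Once $M(\F)$ is known to tend to infinity, a standard variance bound gives concentration.

\begin{lemma}\label{lem:var}
If $X=U^{1/q}$, then $\Var M(\F)\le4q^{-2}\,\E M(\F)$ for every non-empty family $\F$.
\end{lemma}
\begin{proof}
Write the weights as $X_F=e^{-E_F/q}$, where the $E_F$ are independent standard exponential variables. The Poincar\'e inequality for this product measure~\cite{BL} states that $\Var g\le4\,\E|\nabla g|^2$ for Lipschitz functions $g$. Almost surely the minimiser $Z^*$ is unique, and then
\[
|\nabla M(\F)|^2=q^{-2}\sum_{F\in Z^*}X_F^2\le q^{-2}M(\F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:weight}]
Spheres are circuits over every field, and circuits are indecomposable. So $\F$ supports both measures of lemma~\ref{lem:measures}, and lemma~\ref{lem:spread} shows that whp
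\[
M(\F)\le C\min\big(n^{1-1/(dq)},\ n^{d-1/q}\big).
\]
Assume that this holds, together with the conclusions of lemma~\ref{lem:lower}. Let $Z$ be a minimiser, and let $m\geq n$ be its number of facets.

If $q\ge1/d$, then $X_Z\ge cm^{1-1/(dq)}\ge cn^{1-1/(dq)}$. If $q>1/d$, comparison with the upper bound also gives $m=O(n)$.

Now let $q\le1/d$. If $m\le n^d$, then $X_Z\ge cm^{1-1/(dq)}\ge cn^{d-1/q}$. If $m>n^d$, then splitting $Z$ into sets of $n^d$ facets gives $X_Z\ge c\lfloor m/n^d\rfloor\,n^{d-1/q}$. This proves the lower bound. If $q<1/d$, comparison with the upper bound gives $m=\Omega(n^d)$ in the first case and $m=O(n^d)$ in the second.

Finally, let $q>1/d$ and $X=U^{1/q}$. The lower bound shows that $\E M(\F)\to\infty$. Lemma~\ref{lem:var} and Chebyshev's inequality then give $M(\F)/\E M(\F)\to1$ in probability.
\end{proof}

\end{document}
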